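# Learning Mixtures from Quantum Samples with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a location mixture of $k$ Gaussians to Wasserstein error $\epsilon$ takes $\Theta(\epsilon^{-(4k-2)})$ samples. When the samples are quantum states, such as photons from $k$ point sources, measurements aligned with the sources can be quadratically more informative. We determine how much of this advantage survives when the alignment must itself be learned. With $R$ rounds of single-copy measurements, the optimal exponent of $1/\epsilon$ is $2k/(1-2^{-R})$, up to an additive $O((Rk)^{2/3})$. Without adaptivity it is $4k-\Theta(\sqrt k\ln k)$, and it is exactly $5$ for two components and $7$ for three. The results hold in every fixed dimension, cover Gaussian and Airy components, and assume no separation or minimum weight.

## 1 Introduction

In mixture learning, each sample comes from one of $k$ hidden components, and the learner must estimate the locations and weights of the components. The problem is hardest when several components nearly coincide. For Gaussians of known variance, the minimax Wasserstein error from $n$ samples is of order $n^{-1/(4k-2)}$ [7, 13].

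Optical imaging is an instance of this problem [2]. The components are point sources, and a camera records one position per photon. However, a photon is a quantum state, and position is only one of the measurements available. Tsang, Nair and Lu [12] showed that projecting onto suitable modes resolves two nearby sources far better than a camera does.

Zhou and Jiang [15] asked what precision is possible for general sources, and which measurements attain it. Their Fisher information calculations, and those of Tsang [11], show a quadratic improvement over a camera. For $k$ sources this points to about $\epsilon^{-2k}$ samples. These calculations concern one small cluster whose centre is known, and the measurement is aligned with that centre. A learner facing an arbitrary mixture has no such information.

This leaves two questions. Can a measurement fixed in advance achieve the improvement? If not, how much is gained each time the measurement is readjusted?

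We answer both for learners that measure one copy at a time. A fixed measurement beats the classical exponent $4k-2$ for every $k\ge2$, but is always polynomially worse than an adaptive strategy. Its optimal exponent is
$$4k-\Theta(\sqrt k\ln k),$$
so for large $k$ it loses almost all of the quadratic improvement. With $R$ rounds, the optimal exponent divided by $k$ tends to $2/(1-2^{-R})$. This is $4$, $8/3$ and $16/7$ for one, two and three rounds.

Our non-adaptive algorithm uses polynomials with random roots of high multiplicity. Our lower bounds surround a hard cluster with randomly placed decoy components. For one round, the decoys lie at many distances from the cluster. For several rounds they have many different weights, so that each layer of decoys hides the next.

### 1.1 Related work

The classical exponent is due to Heinrich and Kahn [7] and Wu and Yang [13]. We use their moment-matching pairs and the interpolation method of [13] for comparing atomic measures. The reduction to one-dimensional projections follows Doss, Wu, Yang and Zhou [4]. Chen and Moitra [2] study mixtures of Airy disks under position measurements.

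Quantum superresolution is surveyed in [11]. Řeháček et al. [10] compute local information bounds for two sources with unknown centre and weights. Grace et al. [6] analyze a receiver that estimates the centre first and then aligns to it. Paúr et al. [8] show that a zero of the point spread function gains one power of the separation in the two-source Fisher information. This is the mechanism behind our exponent $5$. We know of no earlier minimax bounds that quantify the value of adaptivity for $k$ sources.

Our algorithms use the fact that a response probability near zero has small variance, so that comparing two such probabilities is quadratically cheaper than a worst-case bound suggests. This appears in optics in [12], and in the tests on abstention rates of Yan, Chaudhuri and Javidi [14].

For unstructured states, Chen et al. [1] show that adaptivity improves the cost of reaching infidelity $\gamma$ from $\gamma^{-2}$ to nearly $\gamma^{-1}$; see also [5]. Our multi-round algorithm uses their idea of measuring again according to the eigenvectors of the current estimate. Their lower bound relies on randomly oriented eigenvectors and does not apply to mixtures from a fixed family. The square-root recursion between rounds is familiar from batched bandits [9].

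## 2 Settings

**Notation.** We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $k,d,R$, the component family, and auxiliary parameters such as a degree bound. They never depend on $\epsilon$, $n$ or the unknown mixture. Throughout, $\epsilon$ is sufficiently small.

For a polynomial $f=\sum_l f_lt^l$, put $\|f\|_r=\max_l|f_l|r^l$ and $\|f\|=\|f\|_1$. For a signed measure $\nu$ on $\mathbb R$, let $\|\nu\|_{BL}$ be the supremum of $\int\phi\,d\nu$ over 1-Lipschitz $\phi$ with $|\phi|\le1$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For finite positive measures $\mu,\mu'$, define
$$T(f;\mu,\mu')=\frac{\left(\int|f|^2\,d(\mu-\mu')\right)^2}{\int|f|^2\,d(\mu+\mu')},\qquad \frac00=0 .$$

Fix $k\ge2$, $d\ge1$, and known unit vectors $\psi_x$, $x\in[0,1]^d$, in a separable complex Hilbert space. Let $\mathcal G_k$ be the set of probability measures on $[0,1]^d$ with at most $k$ atoms. For an unknown $G\in\mathcal G_k$, the learner receives copies of the state $\int\psi_x\psi_x^*\,dG(x)$.

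A measurement is a family of positive operators $E_y$ that sum to the identity. It consumes one copy and returns $y$ with probability
$$P_G(y)=\int\langle\psi_x,E_y\psi_x\rangle\,dG(x).$$
Measurements with outcomes in any standard Borel space are also allowed.

**Definition.** An *$R$-round learner* processes its copies in $R$ batches. At the start of a batch, it chooses the batch size and one measurement for each copy, using its own randomness and the outcomes of earlier batches. The sample complexity $\Lambda_R(\epsilon)$ is the least $n$ for which such a learner uses at most $n$ copies and, for every $G\in\mathcal G_k$, outputs $\hat G$ with $W_1(\hat G,G)\le\epsilon$ with probability at least $2/3$. Here $W_1$ is the 1-Wasserstein distance.

### 2.1 Conditions

The lower bounds need only the first condition. The upper bounds use both.

**Condition 1.** The map $x\mapsto\psi_x$ is infinitely differentiable in norm.

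**Condition 2.** For every unit vector $\theta\in\mathbb R^d$ and every $D\ge1$, there are vectors $v_0,\dots,v_D$, a Lipschitz function $g$ on $[0,1]^d$ with $0<|g|\le1$, and a bi-Lipschitz map $u$ from $\theta\cdot[0,1]^d$ into $[0,1]$, such that
$$\langle v_l,\psi_x\rangle=g(x)\,u(\theta\cdot x)^l,\qquad 0\le l\le D.$$

**Proposition 1.** *Let $\psi_x=\psi(\cdot-x)\in L^2(\mathbb R^d)$. If $|\hat\psi|^2$ has finite moments of all orders and is bounded away from zero on some ball, then both conditions hold.*

This includes Gaussian $\psi$, for which measuring position gives the usual Gaussian mixture. It also includes the Airy pattern, for which $\hat\psi$ is a multiple of the indicator of a disc.

Apply Condition 2 with $D=8k^2$. Let $\mu_\theta$ be the image of the measure $|g|^2G$ under $x\mapsto u(\theta\cdot x)$. It is *admissible*, meaning that it is a positive measure on $[0,1]$ with at most $k$ atoms and mass at most $1$.

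For a real polynomial $f$ of degree at most $D$, let $v_f=\sum_lf_lv_l$. To *probe with $f$ in direction $\theta$* is to apply the measurement $\{\kappa v_fv_f^*,\ \mathrm{Id}-\kappa v_fv_f^*\}$. Our probes have bounded coefficients, so one constant $\kappa>0$ makes all of them valid. The first outcome is called a *click*, and has probability $\kappa\int f^2d\mu_\theta$.

**Proposition 2.** *Under Condition 2, there is a finite set $\Theta$ of directions such that $W_1(G,G')\lesssim\max_{\theta\in\Theta}\|\mu_\theta-\mu'_\theta\|_{BL}$ for all $G,G'\in\mathcal G_k$.*

Both propositions are proved in Appendix C.

## 3 Learning in one round

### 3.1 Algorithm

A probe has little noise if its polynomial is small at every atom. A non-adaptive learner has to guess where the atoms are. Raising a root to a high power makes a rough guess sufficient, but also weakens the signal from nearby atoms. Algorithm 1 therefore randomizes the multiplicities as well as the roots.

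> **Algorithm 1.** Input: $n$.
>
> 1. For each of the $n$ copies, independently:
>    - Draw $\theta\in\Theta$, multiplicities $M_0,\dots,M_{2k}\in\{0,\dots,k\}$, roots $a_0,\dots,a_{2k}\in[-1,2]$, an integer $l\in\{0,\dots,5k^2\}$ and a sign, all uniformly and independently.
>    - Probe in direction $\theta$ with $f(t)=(1\pm t^l)\prod_i(t-a_i)^{M_i}$.
> 2. Output a maximizer of the likelihood among the measures in $\mathcal G_k$ whose weights and coordinates are multiples of $n^{-2}$.

The distribution of the probes does not depend on the target accuracy.

### 3.2 Analysis

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 1 gives $\Lambda_1(\epsilon)\lesssim\epsilon^{-e}\ln(1/\epsilon)$, where*
$$e=\min\left\{\max\{2k+1,\ 4k-6\},\ \ 4k-\tfrac1{100}\sqrt k\ln k\right\}.$$

### 3.3 Lower bounds

The following bounds apply to arbitrary single-copy measurements.

**Theorem 2.** *Under Condition 1, $\Lambda_1(\epsilon)\gtrsim\epsilon^{-(2k+1)+\gamma}$ for every $\gamma\in(0,1)$.*

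**Theorem 3.** *Under Condition 1, $\Lambda_1(\epsilon)\gtrsim\epsilon^{-e}$ with $e=4k-6\sqrt k\ln k-25\sqrt k$.*

### 3.4 Remarks

Theorems 1 and 2 give $\Lambda_1(\epsilon)=\epsilon^{-5+o(1)}$ for $k=2$ and $\Lambda_1(\epsilon)=\epsilon^{-7+o(1)}$ for $k=3$. The classical exponents are $6$ and $10$.

Theorems 1 and 3 determine the leading term for large $k$ and the order of the second term. They do not determine the exact exponent for $k\ge4$, and we have not optimized the constants.

Informally, the second term arises as follows. Suppose we want a probe to have size $\epsilon^V$ at an atom that lies at distance $\epsilon^\tau$ from a hard cluster. A random root of multiplicity $M$ achieves this with probability about $\epsilon^{V/M}$, and it shrinks the probe at the cluster by $\epsilon^{M\tau}$. The best $M$ costs about $\sqrt{V\tau}$ in the exponent. It takes about $\sqrt k$ decoys in each dyadic range of $\tau$ to make this unprofitable, and there are about $\ln k$ relevant ranges.

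## 4 The multi-round case

### 4.1 Lower bounds

**Theorem 4.** *Under Condition 1, for every $R\ge1$, $\Lambda_R(\epsilon)\gtrsim\epsilon^{-e}$ with*
$$e=\frac{2k}{1-2^{-R}}-18(Rk)^{2/3}.$$

Like Theorems 2 and 3, this concerns single-copy measurements. Joint measurements on many copies, as in [3], are outside the model.

### 4.2 Algorithm and analysis

Identify vectors in $\mathbb R^{k+1}$ with polynomials of degree at most $k$. Let $S_\theta(G)$ be the symmetric matrix with $f^\top S_\theta(G)f=\int f^2d\mu_\theta$. Given $N$, put $\lambda_i=N^{-(1-2^{-i})}$.

> **Algorithm 2.** Input: $N,R$. Steps 1 and 2 run in parallel for all $\theta\in\Theta$.
>
> 1. Set $\hat S_0=0$.
> 2. For $i=1,\dots,R$:
>    - Take an orthonormal eigenbasis $e_0,\dots,e_k$ of $\hat S_{i-1}$.
>    - For all $a\le b$, probe $N$ times with $e_a+e_b$ and $N$ times with $e_a-e_b$.
>    - Let $\hat S_i$ be the symmetric matrix for which $4\kappa\,e_a^\top\hat S_ie_b$ is the first click frequency minus the second.
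> 3. Output any $G'\in\mathcal G_k$ such that, for all $\theta$ and all Euclidean unit vectors $f$,
> $$|f^\top(\hat S_R-S_\theta(G'))f|\le K\sqrt{(f^\top S_\theta(G')f+\lambda_{R-1})/N}.$$
> Here $K$ is a large constant. If there is no such $G'$, output anything.

**Theorem 5.** *Under Conditions 1 and 2, Algorithm 2 gives $\Lambda_R(\epsilon)\lesssim\epsilon^{-2k/(1-2^{-R})}$.*

This exponent is below $2k+1$ once $2^R>2k+1$. By Theorem 2, adaptivity therefore gives a polynomial saving for every $k\ge2$. By Theorem 4, for each $R$ and all sufficiently large $k$, $R+1$ rounds give a polynomial saving over $R$ rounds. We do not know whether the correction of order $k^{2/3}$ is tight for $R\ge2$.

## A Proof of upper bounds

In this appendix, $\mu,\mu'$ are admissible and $\nu=\mu-\mu'$. The atoms of $\mu+\mu'$ are called *nodes*. For distinct points $z_1,z_2,\dots$, put $N_j(t)=\prod_{i\le j}(t-z_i)$. The Newton interpolant of $\phi$ at these points is $\sum_j\phi[z_1,\dots,z_{j+1}]N_j$. For smooth real $\phi$, the divided difference $\phi[z_1,\dots,z_{j+1}]$ has absolute value at most $\sup|\phi^{(j)}|/j!$.

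### A.1 Properties of the random probes

Let $I=\mathbb E\,T(f;\mu,\mu')$, where $f$ is drawn as in Algorithm 1.

**Lemma 1.** *Fix $M_0,\dots,M_{2k}\in\{0,\dots,k\}$, and let $p=\prod_i(t-a_i)^{M_i}$ with independent roots uniform on $[-1,2]$. Then*
$$I\gtrsim\mathbb E\,\frac{\max_{l\le5k^2}\left(\int p^2t^l\,d\nu\right)^2}{\int p^2\,d(\mu+\mu')}.$$
*In particular, $I\gtrsim\max_{l\le5k^2}(\int t^ld\nu)^2$.*

*Proof.* Let $f_\pm=(1\pm t^l)p$. Then $f_+^2-f_-^2=4p^2t^l$, and $f_\pm^2\le4p^2$ on $[0,1]$. Each choice of multiplicities, $l$ and sign has constant probability. For the last claim, take $p=1$. ∎

**Lemma 2.** *Let $e\ge1$, and suppose that $\|\nu\|_{BL}\ge\epsilon$ implies $I\gtrsim\epsilon^e$ for all admissible pairs. Then Algorithm 1 succeeds with $n=O(\epsilon^{-e}\ln(1/\epsilon))$.*

*Proof.* Treat the direction, the probe and the outcome together as one observation, with law $P_G$. For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(2(a+b))$. By Proposition 2, $W_1(G,G')\ge\epsilon/2$ therefore implies $h^2(P_G,P_{G'})\gtrsim\epsilon^e$.

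The grid in step 2 has $n^{O(1)}$ members. One of them, $G^\circ$, satisfies $W_1(G,G^\circ)\lesssim n^{-2}$. Click probabilities are Lipschitz in $W_1$, so replacing $G$ by $G^\circ$ changes the law of all the data by $O(1/n)$ in total variation.

Under $G^\circ$, apply Markov's inequality to the square root of the likelihood ratio. A given $G'$ has likelihood at least that of $G^\circ$ with probability at most $(1-h^2(P_{G^\circ},P_{G'})/2)^n$. A union bound over the grid members with $W_1(G',G^\circ)\ge\epsilon/2$ finishes the proof. ∎

### A.2 The one-round case

**Lemma 3.** *If $\|\nu\|_{BL}\ge\epsilon$, then $I\gtrsim\epsilon^e$ with $e=\max\{2k+1,4k-6\}$.*

*Proof.* Both $I$ and $\|\nu\|_{BL}$ are continuous in the atoms and weights. So we may assume that $\mu$ and $\mu'$ have disjoint supports of exactly $k$ points each. If $|\nu(\mathbb R)|\ge\epsilon/2$, Lemma 1 gives $I\gtrsim\epsilon^2$.

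Otherwise, integration by parts gives two consecutive nodes, with midpoint $c$ and gap $g$, such that $g\,|\nu((-\infty,c))|\ge\epsilon/(4k)$. In particular $g\gtrsim\epsilon$. Order the nodes so that $d_i=|z_i-c|$ is nondecreasing. Then $d_1=d_2=g/2$. Put $D_j=d_3\cdots d_{j+1}$, with $D_0=D_1=1$.

Let $\phi$ be the indicator of $(-\infty,c)$. For $j\ge1$, $\phi[z_1,\dots,z_{j+1}]$ is the sum of the residues of $1/N_{j+1}$ to the left of $c$. Integrating along $c+i\mathbb R$ bounds its absolute value by
$$\frac1{2\pi D_j}\int_{\mathbb R}\frac{dy}{y^2+g^2/4}=\frac1{gD_j}.$$
Integrating the Newton interpolant of $\phi$ against $\nu$ now gives
$$\epsilon\lesssim\sum_{j=0}^{2k-1}\frac{|\int N_j\,d\nu|}{D_j}.\tag{1}$$

Let $s=d_{2k-1}$, so that $\epsilon\lesssim s\le1$. One of the two measures, say $\mu$, is supported within distance $s$ of $c$. Apply Lemma 1 to $p_i=(t-a_0)^i$ for $0\le i<k$, and average over $a_0\in[c,c+s]$. For some such $a_0$ and some $\eta\lesssim\sqrt{I/s}$,
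$$\Big|\int p_i^2t^l\,d\nu\Big|\le\eta\sqrt{X_i},\qquad X_i=\int p_i^2\,d(\mu+\mu'),\qquad i<k,\ \ l\in\{0,1\}.$$
The case $l=0$ gives $X_i\le2\int p_i^2d\mu+\eta\sqrt{X_i}$, and hence $\sqrt{X_i}\lesssim s^i+\eta$. It follows that
$$\Big|\int(t-a_0)^j\,d\nu\Big|\lesssim\eta s^{\lfloor j/2\rfloor}+\eta^2,\qquad j\le2k-1.$$
The roots of $N_j$ are within $2s$ of $a_0$. Expanding around $a_0$ gives the same bound for $|\int N_jd\nu|$.

Suppose $I\le\delta^2\epsilon^e$ with $\delta\le1$. Then $\eta\lesssim\delta\epsilon^{e/2}s^{-1/2}\lesssim\delta\epsilon^k$. We bound the contributions to (1).

- The terms $\eta^2/D_j$ are $O(\delta\epsilon)$, because $D_j\gtrsim\epsilon^{2k-2}$. The terms with $j\le1$ are also $O(\delta\epsilon)$.
- For $2\le j\le2k-3$, we have $\eta s^{\lfloor j/2\rfloor}\lesssim\delta\epsilon^{2k-3}$ and $D_j\gtrsim\epsilon^{2k-4}$. The ratio is $O(\delta\epsilon)$.
- For $j\ge2k-2$, we have $D_j\gtrsim\epsilon^{2k-4}s^2$. The ratio is $O(\delta\epsilon^{e/2+4-2k}s^{k-7/2})$. This is $O(\delta\epsilon)$, using $s\le1$ if $k\ge4$ and $s\gtrsim\epsilon$ if $k\le3$.

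Thus (1) forces $\delta\gtrsim1$. ∎

**Lemma 4.** *Let $k\ge20$ and $\Delta=\sqrt k\ln k/200$. If $\|\nu\|_{BL}\ge\epsilon$, then $I\gtrsim\epsilon^{4k-2\Delta}$.*

*Proof.* Rescaling $\epsilon$, assume $\|\nu\|_{BL}\ge8k\epsilon$. By Lemma 1 we may also assume
$$\max_{l\le5k^2}\Big|\int t^l\,d\nu\Big|\le\epsilon^{2k-\Delta}.\tag{2}$$

*Step 1: a cluster on which the measures differ.* Group the nodes by linking any two at distance at most $\epsilon$. Each group has diameter at most $2k\epsilon$, so $\|\nu\|_{BL}\le\sum_C|\nu(C)|+4k\epsilon$, where the sum is over groups. Hence some group $C$ has $|\nu(C)|\ge\epsilon$. Fix $c\in C$.

Let $B$ be a real polynomial of degree at most $4k^2$ whose zeros are at distance at least $\sqrt\epsilon$ from $c$. Let $z_1,\dots,z_{n_B}$ be the nodes at which $B\ne0$. We claim that
$$\Big|\int N_jB\,d\nu\Big|\gtrsim\epsilon^{j+1}|B(c)|\quad\text{for some }j<n_B.\tag{3}$$

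To see this, take a smooth $\chi$ that equals $1$ on $C$, vanishes beyond distance $\epsilon/2$ from the convex hull of $C$, and satisfies $|\chi^{(j)}|\lesssim\epsilon^{-j}$. It vanishes at all other nodes. Its support is within $O(\epsilon)$ of $c$, so $|(\chi/B)^{(j)}|\lesssim\epsilon^{-j}/|B(c)|$. Claim (3) follows from the identity
$$\nu(C)=\sum_{j<n_B}(\chi/B)[z_1,\dots,z_{j+1}]\int N_jB\,d\nu .$$

*Step 2: few nodes are far from the cluster.* Call a node *far* if its distance from $c$ is at least $\sqrt\epsilon$. Let $y_1,\dots,y_b$ be the far nodes. Apply (3) with $B=\prod_i(t-y_i)$. Here $n_B\le2k-b$ and $|B(c)|\ge\epsilon^{b/2}$, so some moment of $\nu$ of order below $2k$ has absolute value $\gtrsim\epsilon^{2k-b/2}$. For small $\epsilon$, (2) then forces $b\le2\Delta$.

*Step 3: choosing the multiplicities.* Put
$$\tau_i=\max\Big\{\frac1k,\ \frac{\ln|y_i-c|}{\ln\epsilon}\Big\},\qquad F(s)=\sum_{i:\,\tau_i<s}\sqrt{\tau_i/s}.$$
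We have $\int_0^\infty F(s)\,ds/s=2b\le4\Delta$. So some $s\in[\frac12k^{-1/3},\frac12]$ satisfies $F(s)\le12\Delta/\ln k$. Let $m=\lfloor k/2\rfloor$ and $V=ms$. Since $m\ge k/3$,
$$F(s)\le\sqrt m/9,\qquad k^{2/3}/6\le V\le k/4.$$

Let $\mathcal J=\{i:\tau_i<s\}$. Set $M_0=m$, set $M_i=\lceil\sqrt{V/\tau_i}\rceil$ for $i\in\mathcal J$, and set the other multiplicities to zero. These are allowed, since $M_i\le2\sqrt{V/\tau_i}\le k$. Because $\sum_{\mathcal J}\sqrt{V\tau_i}=VF(s)/\sqrt m\le V/9$, we get
$$L:=\sum_{\mathcal J}\frac V{M_i}\le\frac V9,\qquad\alpha:=\sum_{\mathcal J}M_i\tau_i\le\frac{2V}9.\tag{4}$$

*Step 4: the noise is small.* Consider the following event. The root $a_0$ lies in $[c,c+\epsilon]$. For each $i\in\mathcal J$, the root $a_i$ lies within $\epsilon^{V/M_i}$ of $y_i$, on the side away from $c$. This event has probability $\gtrsim\epsilon^{1+L}$, and we work on it from now on.

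Write $A=\prod_{\mathcal J}(t-a_i)^{M_i}$ and $p=(t-a_0)^mA$. Then $|A(c)|\ge\epsilon^\alpha$. At $y_i$ with $i\in\mathcal J$, the factor $(t-a_i)^{M_i}$ has size at most $\epsilon^V$. Since $s>1/k$, every other node is within $\epsilon^s$ of $c$, and there $(t-a_0)^m=O(\epsilon^V)$. Thus
$$\int p^2\,d(\mu+\mu')\lesssim\epsilon^{2V}.\tag{5}$$

*Step 5: the signal survives.* By (3) with $B=A^2$, some $j\le2k-1$ satisfies
$$\Big|\int N_jA^2\,d\nu\Big|\gtrsim\epsilon^{j+1+2\alpha}.$$
Write $N_j=(t-a_0)^{2m}Q+P$ with $\deg P<2m\le k$. The coefficients of $Q$ are bounded.

Expand $P$ in powers of $t-a_0$. Each coefficient is a sum of products of at least $j+1-k$ of the factors $a_0-z_i$. All these factors are bounded, and all but at most $2\Delta$ of them are $O(\sqrt\epsilon)$. So the coefficients are $O(\epsilon^{(j+1-k)/2-\Delta})$. Since $\deg(PA^2)\le5k^2$, (2) gives
$$\Big|\int PA^2\,d\nu\Big|\lesssim\epsilon^{(j+1)/2+3k/2-2\Delta}.$$
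This exponent exceeds $j+1+2\alpha$ by at least $k/2-2\Delta-2\alpha\ge k/2-k/100-k/9>0$. Therefore $|\int p^2Q\,d\nu|\gtrsim\epsilon^{2k+2\alpha}$. The same lower bound then holds for $|\int p^2t^ld\nu|$ for some $l\le2k$.

Combining this with (4), (5) and Lemma 1,
$$I\gtrsim\epsilon^{1+L+4k+4\alpha-2V}\ge\epsilon^{4k+1-V}.$$
Finally, $\ln k\le2.3k^{1/6}$, so $2\Delta\le0.023k^{2/3}\le k^{2/3}/6-1\le V-1$ for $k\ge20$. ∎

*Proof of Theorem 1.* Combine Lemmas 2, 3 and 4. For $k<20$, the minimum in the theorem equals its first entry. ∎

### A.3 The multi-round case

*Proof of Theorem 5.* Fix $\theta$ and write $S=S_\theta(G)$. In round $i$, let $s_a=e_a^\top Se_a$. Conditionally on the past, $e_a^\top\hat S_ie_b$ is unbiased for $e_a^\top Se_b$ and has variance $O((s_a+s_b)/N)$. There are only constantly many choices of $\theta,i,a,b$. By Chebyshev's inequality, with probability at least $2/3$ they all satisfy
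$$|e_a^\top(\hat S_i-S)e_b|\lesssim\sqrt{(s_a+s_b)/N}.$$

On this event, we show by induction that every Euclidean unit vector $f$ satisfies
$$|f^\top(\hat S_i-S)f|\le\tfrac12f^\top Sf+O(\lambda_i).\tag{6}$$
This holds for $i=0$ because $\lambda_0=1$. Assume it for $i-1$, and write $f=\sum_ac_ae_a$ in the eigenbasis of $\hat S_{i-1}$. Applying (6) first to each $e_a$ and then to $f$ gives
$$\sum_ac_a^2s_a\le2f^\top\hat S_{i-1}f+O(\lambda_{i-1})\le3f^\top Sf+O(\lambda_{i-1}).$$
By Cauchy–Schwarz,
$$|f^\top(\hat S_i-S)f|\lesssim\sum_{a,b}|c_ac_b|\sqrt{\frac{s_a+s_b}N}\lesssim\sqrt{\frac{f^\top Sf+\lambda_{i-1}}N}.\tag{7}$$
Since $\sqrt{\lambda_{i-1}/N}=\lambda_i\ge1/N$, the AM–GM inequality gives (6) for $i$.

By (7), $G$ is feasible in step 3 when $K$ is large enough. Let $G'$ be the output, let $S'=S_\theta(G')$, and write $\mu=\mu_\theta$ and $\mu'=\mu'_\theta$. Both $S$ and $S'$ satisfy (7), and hence (6), at $i=R$. In particular, the moments of $\nu$ up to order $2k$ are $O(N^{-1/2})=O(\sqrt{\lambda_R})$.

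Let $p$ be monic of degree $k$, with distinct roots in $[0,1]$ that include the atoms of $\mu$. Then $p^\top Sp=0$. Applying (6) to $S$ and then to $S'$ gives $\int p^2d\mu'\lesssim\lambda_R$.

Take a 1-Lipschitz $\phi$ with $|\phi|\le1$, and mollify it at scale $\epsilon$. This changes it by at most $\epsilon$ and makes its derivatives of order at most $k$ be $O(\epsilon^{1-k})$. Its interpolant at the roots of $p$ has coefficients $O(\epsilon^{1-k})$, and the interpolation error is $O(\epsilon^{1-k}|p|)$ on $[0,1]$. Hence
$$\|\nu\|_{BL}\lesssim\epsilon+\epsilon^{1-k}\sqrt{\lambda_R}.$$
Choose $N=\lceil\epsilon^{-2k/(1-2^{-R})}\rceil$, so that $\lambda_R\le\epsilon^{2k}$. By Proposition 2, the error is $O(\epsilon)$, using $O(N)$ copies. Rescaling $\epsilon$ completes the proof. ∎

## B Proof of lower bounds

All atoms will lie on the first coordinate axis, so we take $d=1$. The next lemma reduces arbitrary measurements to polynomials.

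**Lemma 5.** *Fix $\gamma,e>0$. Suppose that for each small $\epsilon$ there are independent random variables $\omega_1,\dots,\omega_R$, and probability measures $G_0,G_1,H_1,\dots,H_R$ on $[0,\epsilon^\gamma]$ determined by them, such that:*

1. *$G_0,G_1\in\mathcal G_k$ and $W_1(G_0,G_1)\gtrsim\epsilon$.*
2. *$H_i$ depends only on $\omega_1,\dots,\omega_i$.*
3. *For every $D$, every complex polynomial $f$ of degree at most $D$ with $\|f\|=1$, every $i$ and every $\sigma\in\{0,1\}$,*
$$\mathbb E\,[T(f;G_\sigma,H_i)\mid\omega_1,\dots,\omega_{i-1}]\le C_D\,\epsilon^e.$$

*Then $\Lambda_R(\epsilon)\gtrsim\epsilon^{-e}$.*

*Proof.* Choose $D$ with $2\gamma(D+1)\ge e$. Let $\tilde\psi_x=\sum_{l\le D}x^lu_l$ be the Taylor polynomial of $\psi_x$ at $0$. Then $\|\psi_x-\tilde\psi_x\|^2\lesssim\epsilon^e$ on $[0,\epsilon^\gamma]$.

Fix a measurement $\{E_y\}$ with finitely many outcomes, and put $\tilde P_G(y)=\int\|E_y^{1/2}\tilde\psi_x\|^2dG$. For $G$ supported on $[0,\epsilon^\gamma]$, Minkowski's inequality gives
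$$h^2(P_G,\tilde P_G)\le\int\|\psi_x-\tilde\psi_x\|^2\,dG\lesssim\epsilon^e.$$
Take an orthonormal basis $(\varphi_\alpha)$ and define the polynomials $f_{y,\alpha}(x)=\langle\varphi_\alpha,E_y^{1/2}\tilde\psi_x\rangle$. They satisfy
$$\tilde P_G(y)=\sum_\alpha\int|f_{y,\alpha}|^2\,dG,\qquad\sum_{y,\alpha}\|f_{y,\alpha}\|^2\le\sum_l\|u_l\|^2\lesssim1.$$
Splitting outcomes cannot decrease $h^2$, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$. So $h^2(\tilde P_G,\tilde P_H)\le\sum_{y,\alpha}T(f_{y,\alpha};G,H)$. Since $T$ is homogeneous of degree two in $f$, assumption 3 gives
$$\mathbb E\,[h^2(P_{G_\sigma},P_{H_i})\mid\omega_1,\dots,\omega_{i-1}]\lesssim\epsilon^e,\tag{8}$$
uniformly in the measurement. For a standard Borel outcome space, (8) follows by monotone convergence along a generating sequence of finite partitions.

Now fix an $R$-round learner that uses at most $n$ copies. Let $\mathbb P_\sigma$ be the joint law of $\omega=(\omega_i)$, the learner's randomness and all outcomes when the mixture is $G_\sigma$. Let $\mathbb Q$ be the corresponding law when round $i$ is run on $H_i$, for every $i$.

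Under $\mathbb Q$, the variables $\omega_i,\dots,\omega_R$ are jointly independent of $\omega_1,\dots,\omega_{i-1}$ and the history before round $i$. So (8) applies to every measurement chosen in round $i$. Total variation is at most $h$, and $h^2$ is subadditive over independent observations. The two conditional laws of round $i$ therefore differ by $O(\sqrt{n\epsilon^e})$ in total variation, on average under $\mathbb Q$. Coupling one round at a time gives $\mathrm{TV}(\mathbb P_\sigma,\mathbb Q)\lesssim\sqrt{n\epsilon^e}$ for both values of $\sigma$.

Suppose the learner achieves accuracy $c\epsilon$ for a small enough constant $c$. Given $\omega$, choosing the $G_\sigma$ nearer to $\hat G$ recovers $\sigma$ with probability at least $2/3$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/3$, and $n\gtrsim\epsilon^{-e}$. ∎

The constructions use two kinds of components.

**Clusters.** Given $k'\ge1$, put $q=2k'-1$. For $\sigma\in\{0,1\}$, let $C_\sigma$ give mass $2^{1-q}\binom ql$ to the point $\epsilon l/q$, for each $l\in\{0,\dots,q\}$ of parity $\sigma$. These are probability measures with $k'$ atoms each, and $W_1(C_0,C_1)\ge\epsilon/q$. Their moments of order below $q$ agree. So for $\epsilon\le r\le1$ and $\deg f\le D$,
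$$\Big|\int|f|^2\,d(C_0-C_1)\Big|\lesssim\sum_{l+l'\ge q}|f_lf_{l'}|\,\epsilon^{l+l'}\lesssim(\epsilon/r)^q\|f\|_r^2.\tag{9}$$
Since $W_1$ depends only on the difference of two measures, adding common components of bounded total mass and normalizing keeps the distance of order $\epsilon$.

**Decoys.** A *group of $b$ decoys at scale $r$* is the random measure $B=\sum_{l=1}^b\delta_{rU_l}$, where the $U_l$ are independent and uniform on $I_l=[\frac{2l-1}{2b},\frac lb]$. Lemma 6 in Appendix C shows that a fixed polynomial is unlikely to be small at all of the decoys, unless it has many zeros at that scale.

### B.1 The one-round case

*Proof of Theorem 2.* Take $k'=k$. Let $G_\sigma$ be $C_\sigma$ shifted by $c$, where $c$ is uniform on $[0,\epsilon^\gamma/2]$. Let $H_1=G_0$.

Fix $f$ with $\deg f\le D$ and $\|f\|=1$, and write $T=T(f;G_1,G_0)$. Put
$$\alpha_l=|f^{(l)}(c)|\,\epsilon^l/l!\lesssim\epsilon^l,\qquad A=\max_{l\le k}\alpha_l,\qquad X=\int|f|^2\,d(G_0+G_1).$$
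The measure $G_0+G_1$ has $2k\ge k+1$ equally spaced atoms of constant weight. Equivalence of norms on polynomials of degree at most $k$ gives $\sqrt X+\epsilon^{k+1}\asymp A+\epsilon^{k+1}$.

If $A\le K\epsilon^{k+1}$ for a large constant $K$, then $T\le X\lesssim\epsilon^{2k+2}$. Otherwise $X\gtrsim A^2$, and moment matching gives
$$\Big|\int|f|^2\,d(G_0-G_1)\Big|\lesssim\sum_{l+l'\ge2k-1}\alpha_l\alpha_{l'}\lesssim\epsilon^k(\alpha_{k-1}+\alpha_k)+\epsilon^{k+1}A.$$
In this case $T\lesssim\epsilon^{2k+2}+\epsilon^{2k}(\alpha_{k-1}^2+\alpha_k^2)/A^2$.

For $l\in\{k-1,k\}$, let $\varphi=f^{(l-1)}$. If $\varphi$ is constant, then $\alpha_l=0$. Otherwise let $Z$ be its set of complex zeros. Since $|\varphi'/\varphi|\le D/\mathrm{dist}(\cdot,Z)$,
$$\frac{\alpha_l}A\le\min\Big\{1,\ \frac{D\epsilon}{\mathrm{dist}(c,Z)}\Big\}.$$
The square of the right side has integral $O(\epsilon)$ over $c\in\mathbb R$. Hence $\mathbb E\,T\lesssim\epsilon^{2k+1-\gamma}$, and Lemma 5 applies. ∎

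*Proof of Theorem 3.* Put $b=\lceil4\sqrt k\rceil$, $J=\lceil\frac14\log_2k\rceil$ and $k'=k-bJ$. Then $4^{-J}\le k^{-1/2}$, and
$$4bJ+2+4\sqrt k\le(4\sqrt k+1)(\log_2k+4)+2+4\sqrt k\le6\sqrt k\ln k+25\sqrt k.\tag{10}$$
If $k'\le0$, the claimed exponent is negative and there is nothing to prove.

Otherwise let $r_j=\epsilon^{4^{-j}}$ for $0\le j\le J$, so that $r_0=\epsilon$ and $r_j=r_{j+1}^4$. For $1\le j\le J$, let $B_j$ be an independent group of $b$ decoys at scale $r_j$. Define
$$G_\sigma=\frac{C_\sigma+B_1+\dots+B_J}{1+bJ},\qquad H_1=G_0.$$

Fix $f$ with $\deg f\le D$ and $\|f\|=1$, and write $T=T(f;G_1,G_0)$. Call $j\ge1$ *crowded* if $f$ has at least $4q$ zeros of modulus at most $2r_j$. The index $0$ is never crowded. Let $j\le J$ be the largest index that is not crowded. We claim that
$$\mathbb E\,T\lesssim(\epsilon/r_j)^{2q}\|f\|_{r_j}^2.\tag{11}$$
For $j=0$, this follows from (9) and $T\le|\int|f|^2d(G_0-G_1)|$. For $j\ge1$, bound the numerator of $T$ by (9) with $r=r_j$, and keep only $B_j$ in the denominator. Lemma 6(b) applies because $8q<16k\le b^2$, and it gives (11).

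If $j<J$, then $j+1$ is crowded, and Lemma 6(a) gives
$$\|f\|_{r_j}\le\|f\|_{r_{j+1}}\lesssim r_{j+1}^{4q}=r_j^q.$$
So $\mathbb E\,T\lesssim\epsilon^{2q}$. If $j=J$, then (11) gives $\mathbb E\,T\lesssim\epsilon^{2q(1-4^{-J})}$.

Thus Lemma 5 applies with exponent
$$2q(1-4^{-J})\ge4k-4bJ-2-4\sqrt k,$$
and (10) completes the proof. ∎

### B.2 The multi-round case

*Proof of Theorem 4.* Put $X=(Rk)^{2/3}$. We may assume $X<2k/9$, since otherwise the claimed exponent is not positive. Set
$$\gamma=X/k,\qquad r=\epsilon^\gamma,\qquad b=\big\lceil2\sqrt{k/\gamma}\big\rceil,\qquad k'=k-Rb.$$
Then $R\le X$ and $Rb\le2X+R\le3X$, so $k'\ge1$. With $q=2k'-1$, define
$$e'=\frac{q(1-\gamma)}{1-2^{-R}}\ \ge\ \frac{2k-9X}{1-2^{-R}}\ \ge\ \frac{2k}{1-2^{-R}}-18X.$$
Note that $e'\le4k$. Let $\eta=\epsilon^{e'}$ and $w_i=\eta^{1-2^{1-i}}$. These weights are decreasing and satisfy
$$w_1=1,\qquad w_{i+1}^2/w_i=\eta,\qquad w_{R+1}=(\epsilon/r)^q.$$

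Let $\omega_i=B_i$, for $1\le i\le R$, be independent groups of $b$ decoys at scale $r$. With $Z=1+b\sum_{l\le R}w_l\asymp1$, define
$$G_\sigma=\frac1Z\Big(C_\sigma+\sum_{l\le R}w_lB_l\Big),\qquad H_i=\frac1Z\Big(C_0+\sum_{l\le i}w_lB_l+\sum_{i<l\le R}bw_l\,\delta_0\Big).$$
Assumptions 1 and 2 of Lemma 5 hold.

For assumption 3, fix $f$ with $\deg f\le D$ and $\|f\|=1$. On $[0,r]$ we have $|f|\lesssim\|f\|_r$. Together with (9), this shows that for every position of the decoys,
$$\Big|\int|f|^2\,d(G_\sigma-H_i)\Big|\lesssim w_{i+1}\|f\|_r^2,\qquad\int|f|^2\,d(G_\sigma+H_i)\gtrsim w_i\int|f|^2\,dB_i.$$
Let $m$ be the number of zeros of $f$ of modulus at most $2r$.

- If $2m<b^2$, apply Lemma 6(b) to $B_i$, which is independent of the earlier groups. The conditional expectation of $T(f;G_\sigma,H_i)$ is $O(w_{i+1}^2/w_i)=O(\eta)$.
- If $2m\ge b^2$, Lemma 6(a) gives $T(f;G_\sigma,H_i)\lesssim\|f\|_r^2\lesssim r^{b^2}\le\epsilon^{4k}\le\eta$.

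Lemma 5 now gives $\Lambda_R(\epsilon)\gtrsim\epsilon^{-e'}$. ∎

## C Technical lemmas

### C.1 Polynomials at random points

**Lemma 6.** *Let $f\ne0$ be a complex polynomial of degree at most $D$, and let $0<r\le1$. Let $m$ be the number of zeros of $f$ of modulus at most $2r$, counted with multiplicity. With constants depending only on $D$ and $b$:*

*(a) $\|f\|_r\lesssim r^m\|f\|$.*

*(b) If $B$ is a group of $b$ decoys at scale $r$ and $2m<b^2$, then $\mathbb E\big[(\int|f|^2dB)^{-1}\big]\lesssim\|f\|_r^{-2}$.*

*Proof.* Write $f=a\prod_\zeta(t-\zeta)$. The Mahler measure $|a|\prod_\zeta\max\{1,|\zeta|\}$ lies between $2^{-D}\|f\|$ and $\sqrt{D+1}\,\|f\|$, by Vieta's and Jensen's formulas. Applying this to $f(r\,\cdot)$ gives
$$\|f\|_r\asymp|a|\prod_\zeta\max\{r,|\zeta|\}.$$
Comparing with the case $r=1$ proves (a).

For $u\in[0,1]$ and $|\zeta|>2r$, we have $|ru-\zeta|\ge|\zeta|/2$. Therefore
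$$|f(ru)|\gtrsim\|f\|_r\prod_{|\zeta|\le2r}|u-\zeta/r|.$$
Let $m_l$ count the points $\zeta/r$ in this product at distance less than $1/(4b)$ from $I_l$. These neighbourhoods are disjoint, so $\sum_lm_l\le m$. Put $Y=\max_l|f(rU_l)|/\|f\|_r$. If some $m_l=0$, then $Y\gtrsim1$ and (b) follows.

Otherwise, $|f(rU_l)|\le s\|f\|_r$ forces $U_l$ to be within $O(s^{1/m_l})$ of one of those $m_l$ points. By independence and Cauchy–Schwarz, for $s\le1$,
$$\Pr(Y\le s)\lesssim s^{\sum_l1/m_l}\le s^{b^2/m}\le s^{2+1/D}.$$
Hence $\mathbb E\,Y^{-2}=\int_0^\infty2s^{-3}\Pr(Y\le s)\,ds\lesssim1$, which proves (b). ∎

### C.2 Proofs of the propositions

*Proof of Proposition 1.* We have $\hat\psi_x(\xi)=e^{-i\xi\cdot x}\hat\psi(\xi)$, so the moment assumption gives Condition 1.

Let $|\hat\psi|$ be bounded away from zero on the ball of radius $2\tau$ around $\xi_0$, where $\tau\le1/\sqrt d$. Put $\beta=\tau/D$. For $0\le j\le D$, let $\hat w_j$ equal $1/\overline{\hat\psi}$ on the ball of radius $\tau$ around $\xi_0-j\beta\theta$, and zero elsewhere. By Plancherel's theorem,
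$$\langle w_j,\psi_x\rangle=g_0(x)\,e^{ij\beta\theta\cdot x},\qquad g_0(x)=e^{-i\xi_0\cdot x}\int_{|\xi|\le\tau}\cos(\xi\cdot x)\,d\xi.$$
The function $g_0$ does not vanish on $[0,1]^d$, because $|\xi\cdot x|\le1$ in the integral.

Let $t=\tan(\beta\theta\cdot x/2)\in(-1,1)$, so that $e^{i\beta\theta\cdot x}=(1+it)/(1-it)$. The polynomials $(1+it)^j(1-it)^{D-j}$ span all polynomials of degree at most $D$. Linear combinations of the $w_j$ therefore give Condition 2, with $u=(1+t)/2$ and $g$ a constant multiple of $g_0(1-it)^{-D}$. ∎

*Proof of Proposition 2.* There is a constant $c=c(k,d)>0$ with the following property. For any $2k^2$ unit vectors, a uniformly random direction has, with positive probability, inner product at least $2c$ in absolute value with all of them. Let $\Theta$ be a finite $c$-net of the unit sphere.

Given $G,G'$, apply this to the normalized differences of their atoms. For some $\theta\in\Theta$, the map $x\mapsto u(\theta\cdot x)$ is then bi-Lipschitz on the union of the two supports, with uniform constants.

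Let $\phi$ be 1-Lipschitz on $[0,1]^d$ with $\phi(0)=0$. Then $\phi/|g|^2$ is bounded and Lipschitz. On the two supports it therefore equals $\Phi(u(\theta\cdot x))$ for some $\Phi:\mathbb R\to\mathbb R$ whose supremum norm and Lipschitz constant are $O(1)$. Hence
$$\int\phi\,d(G-G')=\int\Phi\,d(\mu_\theta-\mu'_\theta)\lesssim\|\mu_\theta-\mu'_\theta\|_{BL}.$$
Kantorovich duality completes the proof. ∎
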